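# A short proof of the intrinsic complexity bounds for learning semi-hulls from texts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a short proof of the theorem of Jain and Kinber [JK99] on the complexity of learning *open semi-hulls*. These are the sets of lattice points lying on or above a convex broken line that starts along the $x$-axis.

Take the case of one corner, $y\ge\max(0,b(x-a))$. The slope $b$ comes from a fixed set $S$ such as $\{\ldots,\frac13,\frac12,1,2,3,\ldots\}$. The obvious learner finds $a$ and then $b$. Its guesses for $a$ increase from a known starting point, which makes it an *INIT* strategy. Its guesses for $b$ decrease with no known bound on either side, which makes it a *HALF* strategy. Would the weaker *COINIT* strategy, whose guesses decrease towards a known bound, be enough for $b$?

It would. The boundary leaves the line $y=0$ at $x=a$ and crosses the line $y=1$ at $x=e=a+1/b$. As the figure grows, both numbers can only increase, so one *INIT* strategy finds $a$ and $\lceil e\rceil$ together. Then $b>1/\lceil e\rceil$ is the bound that *COINIT* needs. We show that the same argument works at every corner, with $y=0$ and $y=1$ replaced by the line of the preceding edge and the next lattice line parallel to it.

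Complexity is measured here by reductions between learning problems. These were introduced for functions in [FKS95] and for languages in [JS96]. Sequences $Q$ of basic strategies, and the classes $\mathcal L^Q$ that represent them, come from [JKW01]; *HALF* was added in [JK99]. All results below assume, as in [JK99], that corners are lattice points and that $S$ is $\mathbf{rat}^+$-covering (Definition 3). The main theorem of [JK99], Theorem 3 with Corollary 6 there, says:

a) semi-hulls with $n$ corners reduce to $\mathcal L^Q$, where $Q$ is $(INIT,COINIT)$ repeated $n$ times;

b) this is their least upper bound among the $Q$-classes.

Jain and Kinber already let the *INIT* component absorb small slopes. To do so, they intersect all extensions of a partial figure, order the parameters by inclusions involving these intersections, and enumerate a linear extension of that order in stages. A five-case analysis then joins small slopes to large ones (their Propositions 23 and 25–27, Corollaries 4 and 5, and Claims 1 and 2). We replace all of this by an explicit formula and one linear inequality.

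For b) we keep their idea of playing corners against *COINIT* and slopes against *INIT*. We no longer need their hierarchy theorem for $Q$-classes, which has a long case analysis of its own. No result of [JK99] is assumed.

The same inequality gives their bounds for open hulls and for complements. It also shows that complements of semi-hulls have exactly the degree of $(HALF,COINIT,\ldots,COINIT)$ with $n$ components. Section 11 of [JK99] leaves this open for $n>1$. Our numbering and comparisons refer to that text; we have not compared with the full text of its published version [JK03].

Sections 2 and 3 fix notation and describe reductions. Sections 4 and 5 prove the main theorem. The remaining sections are further applications: Section 6 treats complements, Section 7 open hulls, and Section 8 lower bounds.

## 2 Notation and Preliminaries

We write $N=\{0,1,2,\ldots\}$ and $-N=\{0,-1,-2,\ldots\}$. The integers are $Z$ and the positive rationals are $\mathbf{rat}^+$. Put $x^+=\max(x,0)$. Fix a recursive bijection $\langle\cdot,\cdot\rangle:N^2\to N$ that increases in each argument. Integers, rationals and tuples are tacitly coded by natural numbers. To *compute* a finite set is to compute a complete list of its elements.

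A *language* is an r.e. set. A *grammar* for it is an index in a fixed acceptable numbering $W_0,W_1,\ldots$, and $W_{i,s}$ is the finite part of $W_i$ enumerated in $s$ steps. A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, possibly with pauses and repetitions [Gol67]. A sequence of grammars *converges* to $i$ if all but finitely many of its terms equal $i$.

## 3 Reductions and $Q$-classes

An *operator* is an algorithm that reads an infinite sequence and writes an infinite sequence.

**Definition 1** [JS96] We write $\mathcal L\le\mathcal L'$ if there are operators $\Theta,\Psi$ such that each $L\in\mathcal L$ has an image $\Theta(L)\in\mathcal L'$ with the following properties.

(a) $\Theta$ turns every text for $L$ into a text for $\Theta(L)$.

(b) $\Psi$ turns every sequence converging to a grammar for $\Theta(L)$ into a sequence converging to a grammar for $L$.

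This is the strong reduction $\le^{\mathbf{TxtEx}}$. It is transitive, and $\equiv$ denotes reducibility in both directions. By (b), the map $L\mapsto\Theta(L)$ is injective. It also has the following property.

(C) If $z\in\Theta(L)$, there is a finite $X\subseteq L$ such that $z\in\Theta(L')$ whenever $X\subseteq L'\in\mathcal L$.

Indeed, let $X$ be the data read from a text for $L$ by the time $z$ is written. That part of the text extends to a text for $L'$. In particular, $\Theta$ preserves inclusion.

**Definition 2** Let $D_{INIT}=N$, $D_{COINIT}=-N$ and $D_{HALF}=Z$. For a nonempty sequence $Q=(q_1,\ldots,q_k)$ of these three symbols, order $D_Q=D_{q_1}\times\cdots\times D_{q_k}$ lexicographically. Put
$$L^Q_I=\{J\in D_Q\mid J\le I\},\qquad \mathcal L^Q=\{L^Q_I\mid I\in D_Q\}.$$

These are the classes of [JK99], with the signs of the *COINIT* and *HALF* coordinates reversed so that all coordinates are ordered alike. Exponents in $Q$ denote repetition.

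All our upper bounds use the next criterion. The sets $X_p$ are a variant of characteristic samples [Ang82]. Characterizations of the $Q$-degrees are given in [JKW01].

**Proposition 1** *Let $(L_p)_{p\in P}$ be a uniformly recursive family, with $P$ recursive. Let $c:P\to D_Q$ be a recursive injection. Suppose that from $p$ one can compute a finite $X_p\subseteq L_p$ such that*
$$X_p\subseteq L_{p'}\ \Longrightarrow\ c(p)\le c(p').$$
*Then the $L_p$ are distinct, and $\{L_p\mid p\in P\}\le\mathcal L^Q$.*

PROOF. If $L_p=L_{p'}$, then $c(p)=c(p')$, so $p=p'$.

Let $\Theta$ enumerate $L^Q_{c(p)}$ for every $p$ such that all of $X_p$ has appeared in the input. On a text for $L_{p'}$ it enumerates exactly $L^Q_{c(p')}$.

On reading its $s$-th grammar $i_s$, let $\Psi$ look for $p\le s$ such that $c(p)$ is the lexicographic maximum of $W_{i_s,s}\cap D_Q$. It writes a fixed grammar for $L_p$, or $0$ if there is no such $p$. If the input converges to a grammar for $L^Q_{c(p')}$, this maximum is eventually always $c(p')$. ∎

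Taking $X_I=\{I\}$ shows that a recursive order embedding of $D_Q$ into $D_{Q'}$ gives $\mathcal L^Q\le\mathcal L^{Q'}$.

## 4 Open Semi-Hulls and a Proposition

**Definition 3** [JK99] A set $S\subseteq\mathbf{rat}^+$ is *$\mathbf{rat}^+$-covering* if it is the range of a strictly increasing recursive function on $Z$, with $\inf S=0$ and $\sup S=\infty$.

Such a set is recursive. Its intersection with $[\alpha,\beta]$ is finite and computable from $\alpha,\beta\in\mathbf{rat}^+$. **Throughout the paper, $S$ is $\mathbf{rat}^+$-covering and $n\ge1$.**

**Definition 4** [JK99] Let $p=(a_1,b_1,\ldots,a_n,b_n)$, where $0<a_1<\cdots<a_n$ are integers and all $b_i\in S$. Put
$$f_j(x)=\sum_{1\le i\le j}b_i(x-a_i)^+,\qquad f=f_n,\qquad H_p=\{(x,y)\in N^2\mid y\ge f(x)\}.$$
Call $p$ *valid* if every $f(a_j)$ is an integer. The class $SEMI\_HULL^{n,S}$ consists of the $H_p$ with $p$ valid.

From now on all parameter tuples are valid, and primed quantities belong to $p'$. We say that $p$ and $p'$ *agree before $j$* if $(a_i,b_i)=(a'_i,b'_i)$ for all $i<j$.

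**Definition 5** Let $s_j=b_1+\cdots+b_j$, the slope of the edge starting at $a_j$. Let $\delta_j$ be its denominator in lowest terms, with $s_0=0$ and $\delta_0=1$. For $1\le j\le n$ put
$$e_j=a_j+\frac1{\delta_{j-1}b_j},\qquad V_j=\{(x,f_j(x))\mid x=a_j\text{ or }x=a_j+\delta_j\}.$$
Let $X_p=V_1\cup\cdots\cup V_n$.

Geometrically, $V_j$ consists of the first two lattice points of this edge. At $x=e_j$ the edge has risen $1/\delta_{j-1}$ above the line of the preceding edge, so it meets the next parallel lattice line.

**Proposition 2** *(a) We have $f=f_j$ on $[0,a_j+\delta_j]$, $V_j\subseteq H_p$, and $e_j\le a_j+\delta_j$.*

*(b) If $p,p'$ agree before $j$ and $V_j\subseteq H_{p'}$, then $a_j\le a'_j$ and $e_j\le e'_j$.*

PROOF. (a) For an integer $x\ge a_j$, the value $f_j(x)=f(a_j)+s_j(x-a_j)$ is an integer exactly when $\delta_j$ divides $x-a_j$. So validity gives $a_{j+1}\ge a_j+\delta_j$ if $j<n$. The first two assertions follow. The third holds because $\delta_{j-1}\delta_jb_j=\delta_{j-1}\delta_j(s_j-s_{j-1})$ is a positive integer.

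(b) Since $f'(x)\ge f_{j-1}(x)+b'_j(x-a'_j)$, the hypothesis gives
$$b'_j(x-a'_j)\le b_j(x-a_j)$$
at both ends of $[a_j,a_j+\delta_j]$. By linearity it holds on the whole interval. At $x=a_j$ it says $a_j\le a'_j$. At $x=e_j$ it says $b'_j(e_j-a'_j)\le1/\delta_{j-1}$, that is, $e_j\le e'_j$. ∎

## 5 $Q$-classes to Which Semi-Hulls Reduce

**Theorem 1** $SEMI\_HULL^{n,S}\le\mathcal L^{(INIT,COINIT)^n}$.

PROOF. The $j$-th *INIT* component records $a_j$ and $\lceil e_j\rceil$. These give a threshold below $b_j$, and the $j$-th *COINIT* component counts the slopes from the threshold up to $b_j$. Formally, put
$$u_j=\langle a_j,\lceil e_j\rceil\rangle,\qquad v_j=\operatorname{card}\Big\{b\in S\ \Big|\ \frac1{\delta_{j-1}\lceil e_j\rceil}\le b<b_j\Big\},$$
$$c(p)=(u_1,-v_1,\ldots,u_n,-v_n).$$
The threshold is below $b_j$ because $e_j>1/(\delta_{j-1}b_j)$.

Let $p\ne p'$, and let $j$ be least with $(a_j,b_j)\ne(a'_j,b'_j)$. The first $2j-2$ coordinates of $c(p)$ and $c(p')$ coincide. If also $u_j=u'_j$, then $a_j=a'_j$ and the two thresholds are equal. In that case $v_j,v'_j$ are strictly ordered in the same way as the distinct slopes $b_j,b'_j$. Hence $c$ is injective.

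Suppose in addition that $X_p\subseteq H_{p'}$. Proposition 2 gives $a_j\le a'_j$ and $e_j\le e'_j$, so $u_j\le u'_j$. If $u_j=u'_j$, then $e_j\le e'_j$ forces $b_j>b'_j$, so $-v_j<-v'_j$. In either case $c(p)<c(p')$, and Proposition 1 applies. ∎

We next show that no $Q$-class gives a better bound. Note that if $p,p'$ agree before $j$, then
$$a_j\le a'_j\ \text{ and }\ b_j\ge b'_j+\cdots+b'_n\quad\Longrightarrow\quad H_p\subseteq H_{p'},\tag{1}$$
because then $b_j(x-a_j)^+\ge\sum_{i\ge j}b'_i(x-a'_i)^+$.

**Theorem 2** *For every $Q$, $SEMI\_HULL^{n,S}\le\mathcal L^Q$ if and only if $\mathcal L^{(INIT,COINIT)^n}\le\mathcal L^Q$.*

PROOF. Theorem 1 gives the "if" part. For the converse we make the $2n$ parameters large one after another, and show that each uses up a coordinate of $D_Q$.

Given a reduction, write $\Theta(H_p)=L^Q_{d(p)}$. The map $d$ is injective; let $d_i$ be its $i$-th coordinate. For an initial segment $w$ of a valid tuple, let $C_w$ be the set of valid tuples that begin with $w$. If $|w|<2n$, there are arbitrarily large $x$ with $C_{wx}\ne\emptyset$, and we consider only such $x$. A *tail* of $C_w$ is a set $\bigcup_{x\ge x_0}C_{wx}$. Tails are infinite and nested.

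Let $p\in C_w$. We have two facts.

(i) *If $|w|=2j-2$, then $d\ge d(p)$ on some tail.* Take $X\subseteq H_p$ as in (C) for $z=d(p)$. If $p'\in C_w$ and $a'_j$ exceeds all abscissae in $X$, then $f'=f_{j-1}\le f$ at these abscissae. So $X\subseteq H_{p'}$ and $d(p)\le d(p')$.

(ii) *If $|w|=2j-1$, then $d\le d(p)$ on some tail.* If $p'\in C_w$ and $b'_j\ge b_j+\cdots+b_n$, then $H_{p'}\subseteq H_p$ by (1).

**Claim 1** *If $|w|<2n$ is even, there are $i$ and $x$ such that $d_i$ is unbounded above on $C_w$, while $d_1,\ldots,d_i$ are bounded below on $C_{wx}$. If $|w|$ is odd, the same holds with "above" and "below" exchanged.*

PROOF. Since $d$ is injective, some coordinate is constant on no tail. Let $d_i$ be the first such coordinate. Take a tail $T$ on which all earlier coordinates are constant.

Let $|w|$ be even. By (i), for each $p\in T$ we have $d_i\ge d_i(p)$ on some tail inside $T$. So $d_i$ has no maximum on $T$, since it would otherwise be constant on a tail. Any $C_{wx}$ inside one of these smaller tails is as required. For odd $|w|$, use (ii) in the same way. □

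Apply the claim $2n$ times, starting with the empty $w$ and passing from $w$ to $wx$ each time. This gives indices $i_1,\ldots,i_{2n}$. On the set reached after step $k$, coordinate $i_{k+1}$ is unbounded in a direction in which coordinates $1,\ldots,i_k$ are bounded. Hence $i_1<\cdots<i_{2n}$.

Unboundedness also shows that the $i_k$-th factor of $D_Q$ contains $N$ for odd $k$, and contains $-N$ for even $k$. We can therefore embed $D_{(INIT,COINIT)^n}$ into $D_Q$ by using these coordinates and putting $0$ in the others. ∎

This completes the proof of the main theorem.

## 6 Complements of Open Semi-Hulls

Let $\overline{H_p}=N^2-H_p$, and let $coSEMI\_HULL^{n,S}$ be the class of these sets. We need two propositions. The first turns an order into a numerical code, and is a variant of Proposition 26 of [JK99].

**Proposition 3** *Let $A$ be a recursive set with a recursive partial order. Let $t:A\to Z$ be recursive and monotone, with $t^{-1}(i)$ finite and computable from $i$. Then one can uniformly obtain a recursive monotone injection $\rho:A\to Z$, with values in $N$ if $t\ge0$.*

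PROOF. List each $t^{-1}(i)$ in an order extending the given one. Place the lists for $i=0,1,\ldots$ consecutively from position $0$ rightwards, and prepend the lists for $i=-1,-2,\ldots$ in turn. Let $\rho$ give the position of each element. ∎

We call $\rho$ the *rank* obtained from $t$. For an integer $\delta\ge1$, put $e_\delta(a,b)=a+1/(\delta b)$, and partially order $N\times S$ by
$$(a,b)\preceq_\delta(a',b')\iff a\le a'\ \text{ and }\ e_\delta(a,b)\le e_\delta(a',b').$$
A bound $e_\delta(a,b)\le K$ gives $a\le K$ and $b\ge1/(\delta K)$. So upper bounds on both $e_\delta$ and $b$ leave a finite, computable set of pairs. In particular, $t=\lceil e_\delta\rceil$ gives a rank $\rho_{\delta,B}$, with values in $N$, on the pairs with $b\le B$.

The second proposition is the counterpart of Proposition 2(b) for complements; compare Claim 5(E) of [JK99]. Define the *rim*
$$R_p=\{(x,y)\in N^2\mid f(x)\le y\le f(x)+1\},$$
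so that $X_p\subseteq R_p\subseteq H_p$.

**Proposition 4** *From $p$ one can compute a finite $Y_p\subseteq\overline{H_p}$ with the following property. If $p,p'$ agree before $j$ and $Y_p\cap R_{p'}=\emptyset$, then $a'_j\le a_j$ and $e'_j\le e_j$.*

PROOF. We construct a set for each $j$ and take the union. Write $\delta=\delta_{j-1}$. The numerator of $s_{j-1}$ is prime to $\delta$, so we can find an integer $x_0>e_j$ for which $y_0=f_{j-1}(x_0)+1/\delta$ is an integer. Since $x_0>e_j$, we have $(x_0,y_0)\notin H_p$.

Let $M$ be the largest denominator of $s_{j-1}+b$ for $b$ in the finite set $S\cap[1/(\delta x_0),b_j]$. Our set consists of all points of $\overline{H_p}$ with abscissa at most $x_0+M$. If it misses $R_{p'}$, then all points of $R_{p'}$ in this range lie in $H_p$.

If $e'_j\ge x_0$, Proposition 2(a) gives $f'(x_0)=f'_j(x_0)\in[y_0-1/\delta,y_0]$. Then $(x_0,y_0)\in R_{p'}$, a contradiction. So $e'_j<x_0$, which gives $a'_j<x_0$ and $b'_j>1/(\delta x_0)$.

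The corner $(a'_j,f_{j-1}(a'_j))$ therefore lies in $H_p$, so $a'_j\le a_j$. If $b'_j\ge b_j$, then $e'_j\le e_j$ follows at once. Otherwise $\delta'_j\le M$, so $V'_j\subseteq H_p$, and Proposition 2(b) applies with $p,p'$ exchanged. ∎

**Theorem 3** $coSEMI\_HULL^{n,S}\le\mathcal L^{(HALF,\,COINIT^{n-1})}$.

PROOF. The idea is to store the slope bound $B=\lceil s_n\rceil$ in the same coordinate as the first corner.

Consider all triples $(B,a,b)\in N\times N\times S$ with $b\le B$. Put $(B,a,b)$ below $(B',a',b')$ if $B\ge B'$ and $(a,b)\preceq_1(a',b')$. With $E=\lceil a+1/b\rceil$, let $t=E$ if $E\ge B$, and $t=-B$ otherwise. Going up in the order, $E$ cannot decrease and $B$ cannot increase, so $t$ is monotone. Its fibres are finite and computable because $|t|=\max(E,B)$. Let $\rho$ be the resulting rank.

For a tuple $p$, with $B=\lceil s_n\rceil$, define $r(p)\in Z\times N^{n-1}$ by
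$$r_1=\rho(B,a_1,b_1),\qquad r_j=\rho_{\delta_{j-1},B}(a_j,b_j)\quad(2\le j\le n).$$
The first $j$ coordinates determine $B$ and the first $j$ pairs. So $r$ is injective.

Since $s_n>B-1$, we can find a point $(x,(B-1)x)\in\overline{H_p}$. Add it to $Y_p$, and suppose the enlarged set lies in $\overline{H_{p'}}$. Then $(B-1)x<f'(x)\le s'_nx$, so $B'\ge B$. Together with Proposition 4 this gives $r'_1\le r_1$.

If $j\ge2$ and $r(p),r(p')$ have the same first $j-1$ coordinates, then $B=B'$ and $p,p'$ agree before $j$. Proposition 4 then gives $r'_j\le r_j$. Thus $r(p')\le r(p)$ lexicographically, and Proposition 1 applies with $c=-r$. ∎

The map $i\mapsto(\max(i,0),\min(i,0))$ embeds $Z$ into $N\times(-N)$. Exchanging the two entries embeds $Z$ into $(-N)\times N$. So Theorem 3 implies both bounds with $n+1$ components in [JK99, Theorems 10 and 11].

## 7 Open Hulls and Their Complements

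Let $X^{\top}=\{(y,x)\mid(x,y)\in X\}$. Quantities with a tilde belong to a second valid tuple $\tilde p$, which has $m\ge1$ pairs.

**Definition 6** [JK99] The class $OP\_HULL^{n,m,S}$ consists of the sets $O_{p,\tilde p}=H_p\cap H_{\tilde p}^{\top}$ with $s_n\tilde s_m<1$. Their complements in $N^2$ form $coOP\_HULL^{n,m,S}$.

Reflection exchanges $n$ and $m$, so we may assume $n\ge m$.

**Theorem 4** *If $n\ge m\ge1$, then $OP\_HULL^{n,m,S}\le\mathcal L^{INIT^n}$ and $coOP\_HULL^{n,m,S}\le\mathcal L^{COINIT^n}$.*

PROOF. A lower bound on a slope of one boundary is an upper bound on the slopes of the other. This is why one coordinate per step suffices.

First, as in Propositions 36 and 40 of [JK99], both rims lie in the hull. Indeed, if $(x,y)\in R_p$, then $\tilde a_1\ge1$ gives
$$\tilde f(y)\le\tilde s_m(y-1)^+\le\tilde s_mf(x)\le\tilde s_ms_nx\le x.$$
By symmetry,
$$R_p\cup R_{\tilde p}^{\top}\subseteq O_{p,\tilde p}.\tag{2}$$

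For $j\le m$, order the quadruples $(a,b,\tilde a,\tilde b)\in(N\times S)^2$ with $b\tilde b<1$ by the product of $\preceq_{\delta_{j-1}}$ and $\preceq_{\tilde\delta_{j-1}}$. The function
$$t=\big\lceil e_{\delta_{j-1}}(a,b)+e_{\tilde\delta_{j-1}}(\tilde a,\tilde b)\big\rceil$$
is monotone. Its value bounds $a,\tilde a$ from above and $b,\tilde b$ away from zero. Since $b\tilde b<1$, it also bounds $b,\tilde b$ from above. So Proposition 3 applies; let $r_j$ be the rank of $(a_j,b_j,\tilde a_j,\tilde b_j)$.

For $j>m$, let $r_j=\rho_{\delta_{j-1},B}(a_j,b_j)$ with $B=\lceil1/\tilde b_1\rceil$. The first $j$ coordinates of $r=(r_1,\ldots,r_n)\in N^n$ determine all parameters with index at most $j$. So $r$ is injective.

By (2), $X_p\cup X_{\tilde p}^{\top}\subseteq O_{p,\tilde p}$. Suppose this set also lies in $O_{p',\tilde p'}$. Apply Proposition 2(b) at the first index, if any, where $r$ and $r'$ differ, to both boundaries if that index is at most $m$. This gives $r\le r'$. Proposition 1 with $c=r$ proves the first reduction.

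The set $Y_p\cup Y_{\tilde p}^{\top}$ lies in the complement of $O_{p,\tilde p}$. If it also lies in the complement of $O_{p',\tilde p'}$, then by (2) it misses both rims of that hull. Proposition 4, applied in the same way, gives $r'\le r$. Proposition 1 with $c=-r$ proves the second reduction. ∎

## 8 $Q$-classes Which Reduce to the Geometrical Classes

The next construction, with rapidly decreasing slope increments, is that of [JK99, Theorems 5, 12, 13 and 15]. We give it once for all four classes.

**Theorem 5** *Let $n\ge m\ge1$. Then*

*(a) $\mathcal L^{(HALF,\,INIT^{n-1})}\le SEMI\_HULL^{n,S}$;*

*(b) $\mathcal L^{(HALF,\,COINIT^{n-1})}\equiv coSEMI\_HULL^{n,S}$;*

*(c) $\mathcal L^{INIT^n}\equiv OP\_HULL^{n,m,S}$;*

*(d) $\mathcal L^{COINIT^n}\equiv coOP\_HULL^{n,m,S}$.*

PROOF. By Theorems 3 and 4, only the reductions from the $Q$-classes remain. We find a chain of the required order type in each class.

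Choose a recursive sequence $(\beta_k)_{k\in Z}$ in $S$ with $\beta_k>2\beta_{k+1}$. For $I=(i_1,\ldots,i_n)\in Z\times N^{n-1}$, define a valid tuple $p(I)$ by
$$a_1=1,\qquad b_j=\beta_{i_1+a_j},\qquad a_{j+1}=a_j+(i_{j+1}+1)\delta_j.$$
Let $I<I'$ first differ at position $j$. Then $p(I),p(I')$ agree before $j$, $a_j\le a'_j$, and $b_j>2b'_j>b'_j+\cdots+b'_n$. So $p(I)\ne p(I')$, and $H_{p(I)}\subseteq H_{p(I')}$ by (1).

For (a), use the increasing chain $K_I=H_{p(I)}$. For (c), restrict to $i_1\ge0$, so that $s_n<\beta_0$. Fix $\tilde p$ with $\tilde s_m<1/\beta_0$, and use $K_I=O_{p(I),\tilde p}$. For (b) and (d), take complements in these two chains and replace $I$ by $-I$.

In each case let $\Theta$ enumerate $K_J$ for every $J$ in its input. It turns texts for $L^Q_I$ into texts for $K_I$.

Each of the four classes has been shown to satisfy the hypotheses of Proposition 1, whose notation we now use. At step $s$, let $\Psi$ select, among the parameters $p\le s$ with $X_p\subseteq W_{i_s,s}$, the one with largest $c(p)$. If the input converges to a grammar for $K_I$, the selection converges to the parameter of $K_I$. Then $\Psi$ looks for a $J$ with code at most $s$ such that $K_J$ has the selected parameter, and writes a fixed grammar for $L^Q_J$. If either search fails, it writes $0$. ∎

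The bound in (a) is also best possible. The following theorem contains Corollaries 7–10 of [JK99].

**Theorem 6** *For every $Q$, $\mathcal L^Q\le SEMI\_HULL^{n,S}$ if and only if $\mathcal L^Q\le\mathcal L^{(HALF,\,INIT^{n-1})}$.*

PROOF. Theorem 5(a) gives the "if" part. Conversely, a reduction embeds $D_Q$ into the semi-hulls ordered by inclusion. If $H_p\subseteq H_{p'}$, then $\overline{H_{p'}}\subseteq\overline{H_p}$, so the injection $r$ in the proof of Theorem 3 satisfies $r(p)\le r(p')$. Hence $D_Q$ embeds into $Z\times N^{n-1}$. In that order, every subset bounded on both sides is well ordered, of type less than $\omega^n$.

Let $Q=(q_1,\ldots,q_k)$. Fixing the first coordinate at a nonzero value gives a subset of $D_Q$ bounded on both sides. This subset must be well ordered, so $q_2=\cdots=q_k=INIT$. Its type is then $\omega^{k-1}$, so $k\le n$. Appending zeros now embeds $D_Q$ recursively into $Z\times N^{n-1}$. ∎

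## 9 Conclusions

The upper bounds all rest on one change of parameters. An edge is described by the points where it meets two neighbouring lattice lines, instead of by its starting point and slope. Once the earlier edges are fixed, both points move monotonically with the figure. For semi-hulls this makes the reduction an explicit formula. For open hulls and for complements it leaves only finite sets to be sorted.

Theorem 5 shows that the degrees of three of the four classes do not depend on the $\mathbf{rat}^+$-covering set $S$. Jain and Kinber ask whether the degree of $SEMI\_HULL^{n,S}$ is independent of $S$, and we do not settle that question.
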